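\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathcal H}
\renewcommand{\d}{\mathrm d}
\newcommand{\Ex}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Consistency of Gaussian support vector machines]{Necessary and sufficient conditions for the consistency of Gaussian support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

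\begin{abstract}
We determine all sequences of bandwidths and regularization parameters for which the support vector machine with Gaussian kernel is universally consistent on $[0,1]^d$. For $d\geq2$ we also solve the problem for the machine without offset, which is consistent in a range of weak and in a range of strong regularization, but not in between.
\end{abstract}

\maketitle

\section{Introduction}

The support vector machine (SVM) with Gaussian kernel \cite{CV} is one of the standard methods of classification. It has two parameters, a bandwidth $\sigma$ and a regularization parameter $\lambda$. Since the work of Steinwart \cite{S02} it is known that suitable sequences $(\sigma_n,\lambda_n)$ make it universally consistent: for every distribution, its error converges to the Bayes error as the sample size $n$ grows. The sufficient conditions have been weakened several times, but to our knowledge the set of admissible sequences has not been identified, even for a fixed bandwidth. In this article we identify it.

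For inputs in $[0,1]^d$, the answer is expressed by the two numbers
\begin{equation}\label{eq TD}
T=\log\left(e+\frac{\min\{\sigma,1\}^d}{\lambda}\right),\qquad
D=\frac{\sqrt T}{\sigma}+\frac{T}{\log(e+\sigma^2T)}.
\end{equation}
We will see that $1/D$ is the finest length scale which the SVM can resolve, and that $D^d$ is its number of degrees of freedom. We prove that the SVM is universally consistent {\em if and only if}
\[
T_n\to\infty,\qquad D_n\to\infty,\qquad D_n^d/n\to0.
\]
The last two conditions are the counterparts of $\sigma_n\to0$ and $n\sigma_n^d\to\infty$ for the classical kernel rule \cite{DGL}. Each of the three excludes a different kind of failure.
\begin{enumerate}
\item If $D_n$ stays bounded, the SVM cannot follow a fixed finite pattern of alternating labels.
\item If $D_n^d$ is of order $n$ or larger, it fits label noise, and this damages its predictions. For a fixed bandwidth, the transition takes place only when $\log(1/\lambda_n)$ reaches the order $n^{1/d}\log n$.
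\item If $T_n$ stays bounded while $\sigma_n\to0$, the unpenalized offset overrules a small class. Without offset this mechanism disappears and a different one takes its place. For $d\geq2$, the condition $T_n\to\infty$ must then be replaced by the requirement that no subsequence satisfies $\sigma_n^d\ll\lambda_n\ll1$.
\end{enumerate}

For a fixed kernel, consistency was proved in \cite{S02,Z04,S05} under conditions which require at least $n\lambda_n\to\infty$. Varying bandwidths were studied in \cite{SS,ES,HS}. The weakest general conditions we know come from the oracle inequality in \cite{HS}, which gives consistency without offset if $\sigma_n\leq1$, $\lambda_n\sigma_n^{-d}\to0$ and $\sigma_n^{-d}\log^{d+1}(1/\lambda_n)=o(n)$. Keerthi and Lin \cite{KL} computed the limits of the SVM for extreme parameters on a fixed sample and sketched the region of good parameters. Published inconsistency theorems for kernel methods in fixed dimension mostly concern regression with the square loss \cite{RZ,HHLS,MVS}, and do not determine the sign of the predictor.

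Section \ref{section complexity} contains matching upper and lower bounds for the complexity of the functions available to the SVM. We characterize consistency with offset in Section \ref{section offset} and without offset in Section \ref{section no offset}.

\subsection{Notation}

We write $X=[0,1]^d$, and $\mathcal P(X)$ for the compact metrizable space of Borel probability measures on $X$ with the weak topology. The Euclidean ball is $B_r(x)$, and $\log_+=\max\{\log,0\}$. The truncation of a function $f$ to $[-1,1]$ is $\bar f$. The Fourier transform is unitary, and its support is called the spectrum. Constants $c,C>0$ depend only on $d$ unless we say otherwise. The index $n$ on the parameters is usually suppressed.

\section{Complexity of Gaussian hypothesis classes}\label{section complexity}

\subsection{Preliminaries}

A {\em classification problem} is a Borel probability measure on $X\times\{-1,1\}$. We denote its first marginal by $\mu$ and set $\eta(x)=\E[y\,|\,x]$. A function $f$ predicts the label $1$ where $f\geq0$ and $-1$ elsewhere. Its probability of error exceeds the Bayes error by
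\[
\Ex(f)=\int_{\{f<0<\eta\}\cup\{\eta<0\leq f\}}|\eta|\,\d\mu .
\]
Let $K_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$, and let $(\H_\sigma,\|\cdot\|_\sigma)$ be its reproducing kernel Hilbert space on $\R^d$.

\begin{definition}
Let $\sigma=\sigma_n>0$ and $\lambda=\lambda_n>0$ be deterministic, and let $(x_i,y_i)_{i\leq n}$ be an iid sample. The {\em SVM with offset} returns $f_n=g_n+b_n$, where $(g_n,b_n)\in\H_\sigma\times\R$ minimizes
\[
J_n(g,b)=\lambda\|g\|_\sigma^2+\frac1n\sum_{i=1}^n\big(1-y_i(g(x_i)+b)\big)_+ .
\]
The {\em SVM without offset} minimizes under the constraint $b=0$. Either one is {\em universally consistent} if $\E\,\Ex(f_n)\to0$ for every classification problem.
\end{definition}

The function $g_n$ is unique. The offset need not be, and our results hold for every measurable choice. Comparison with $(0,0)$ gives $\lambda\|g_n\|_\sigma^2\leq1$. The first order conditions yield
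\begin{equation}\label{eq kkt}
g_n=\frac1{2\lambda n}\sum_{i=1}^na_iy_iK_\sigma(x_i,\cdot),\qquad 0\leq a_i\leq1,\qquad a_i=1\ \text{ if }\ y_if_n(x_i)<1,
\end{equation}
and with offset also $\sum_ia_iy_i=0$.

Functions in $\H_\sigma$ are entire. We use two standard formulas for the norm, see \cite[Theorem 10.12]{W} and \cite{SHS}:
\begin{gather}
\|g\|_\sigma^2=(2\pi\sigma^2)^{-d/2}\int_{\R^d}|\hat g(\xi)|^2e^{\sigma^2|\xi|^2/2}\,\d\xi
=(2\pi\sigma^2)^{-d/2}\int_{\R^d}\sum_{\alpha\in\N_0^d}\frac{(\sigma^2/2)^{|\alpha|}}{\alpha!}\,|\partial^\alpha g|^2\,\d x,\label{eq fourier}\\
\Big\|e^{-|x|^2/(2\sigma^2)}\sum_\alpha c_\alpha x^\alpha\Big\|_\sigma^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}c_\alpha^2.\label{eq fock}
\end{gather}

Let $T\geq1$ and $D$ be as in \eqref{eq TD}. We abbreviate
\[
u=\sigma\sqrt T,\qquad\Lambda=\log(e+u^2),\qquad\text{so that}\qquad D=\frac Tu+\frac T\Lambda.
\]
Directly from the definitions,
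\begin{gather}
\lambda\geq\min\{\sigma,1\}^de^{-T},\qquad\text{and}\qquad\lambda\leq2\min\{\sigma,1\}^de^{-T}\quad\text{if }T\geq2,\label{eq lambda}\\
D\leq(1+u)\frac{\sqrt T}\sigma,\qquad\text{and}\qquad D\leq\frac{3T}\Lambda\quad\text{if }u\geq1.\label{eq D}
\end{gather}

\begin{remark}\label{remark subsequence}
In all lemmas and corollaries, $n$ may run through any infinite subset of $\N$. This allows us to pass to subsequences freely. We will often use that if $T$ is bounded and $D\to\infty$, then $\sigma\to0$, the product $\sigma D$ is bounded above and below, and $\lambda\sigma^{-d}$ is bounded away from zero.
\end{remark}

\subsection{Upper bounds}

Gaussian Hilbert spaces are commonly approximated by piecewise Taylor polynomials, see e.g.\ \cite{VZ}. To avoid a logarithmic loss for general measures, we let the degree depend on the mass of the cell.

\begin{lemma}[Degrees of freedom]\label{lemma dimension}
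Let $\sigma,\lambda>0$, $r\geq1$ and $\nu\in\mathcal P(X)$. There is a linear space $V$ of functions on $X$, containing the constants, such that $\dim V\leq C(rD+1)^d$ and
\[
\min_{v\in V}\|g-v\|_{L^2(\nu)}\leq e^{-rT}\sqrt\lambda\,\|g\|_\sigma\qquad\text{for all }g\in\H_\sigma.
\]
\end{lemma}

\begin{proof}
Partition $X$ into $N^d$ congruent cubes, where $N=\lceil1/u\rceil$. For such a cube $Q$, let $\|g\|_Q^2$ be the last expression in \eqref{eq fourier} with the integral restricted to $Q$. Then $\sum_Q\|g\|_Q^2\leq\|g\|_\sigma^2$. Choose $z\in Q$ at which the integrand is at most its mean over $Q$, and let $q$ be the Taylor polynomial of $g$ at $z$ of degree $k-1$. By the Cauchy--Schwarz inequality and the multinomial theorem,
\[
\sup_Q|g-q|^2\leq(2\pi\sigma^2)^{d/2}N^d\,\|g\|_Q^2\sum_{j\geq k}\frac{a^j}{j!},\qquad a:=\frac{2d}{N^2\sigma^2}\leq\frac{2dT}{\max\{1,u^2\}}.
\]
Assume that $k\geq8de\,T/\Lambda$. Since $\Lambda e^{\Lambda/2}\leq e^\Lambda\leq4\max\{1,u^2\}$, we have $ea/k\leq e^{-\Lambda/2}$, and therefore
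\[
\sum_{j\geq k}\frac{a^j}{j!}\leq\Big(\frac ak\Big)^ke^k\leq e^{-k\Lambda/2}.
\]
Put $w_Q=N^d\nu(Q)$ and take $k=k_Q=\lceil C_1rT/\Lambda+d+2\log_+w_Q\rceil$ with $C_1=C_1(d)$ large. Using $\max\{\sigma,1\}\leq e^{\Lambda/2}$ and \eqref{eq lambda}, we obtain
\[
\int_Q|g-q|^2\,\d\nu\leq(2\pi)^{d/2}\min\{\sigma,1\}^de^{-C_1rT/2}\|g\|_Q^2\leq e^{-2rT}\lambda\|g\|_Q^2 .
\]
Let $V$ consist of the functions which on each $Q$ are polynomials of degree less than $k_Q$. The error bound follows by summation. Since $\sum_Qw_Q=N^d$ and $(\log_+w)^d\leq Cw$, we have $\dim V\leq CN^d(rT/\Lambda+1)^d$. Finally, $NT/\Lambda\leq D$ and $N\leq D+1$.
\end{proof}

We derive two generalization bounds. They hold with and without offset.

\begin{corollary}\label{corollary uniform}
If $D^d/n\to0$, then $\Delta_n:=\big|\frac1n\sum_iy_i\bar f_n(x_i)-\int\eta\bar f_n\,\d\mu\big|$ satisfies $\E\Delta_n\to0$.
\end{corollary}

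\begin{proof}
By symmetrization, $\E\Delta_n$ is at most twice the expected Rademacher complexity of the truncations of all functions $g+b$ with $\lambda\|g\|_\sigma^2\leq1$. Apply Lemma \ref{lemma dimension} to the empirical measure of the inputs. Replacing $g+b$ by its approximation in $V$ changes a Rademacher average by at most $e^{-r}$. The truncations of elements of $V$ form a uniformly bounded VC-subgraph class of index at most $\dim V+2$, so their Rademacher complexity is at most $C\sqrt{\dim V/n}$, see \cite[Sections 2.2 and 2.6]{VW}. Hence $\limsup\E\Delta_n\leq2e^{-r}$ for every $r\geq1$.
\end{proof}

\begin{corollary}\label{corollary relative}
Assume that $T\to\infty$ and $D^d/n\to\theta$, where $\theta>0$ is sufficiently small depending on $d$. Then
\[
\frac1n\,\E\,\#\{i:f_n(x_i)\leq-1\}\leq2\,\E\,\mu(f_n<0)+C\theta\log(1/\theta)+o(1).
\]
\end{corollary}

\begin{proof}
We use the swapping argument of Vapnik and Chervonenkis. Let $x_1',\dots,x_n'$ be an independent sample from $\mu$, and let $V$ be the space of Lemma \ref{lemma dimension} for $r=1$ and the empirical measure of all $2n$ points. There is $v\in V$ such that $|f_n-v|<1/2$ at all but $8ne^{-2T}$ of these points. Where this inequality holds, $f_n\leq-1$ implies $v<-1/2$, which in turn implies $f_n<0$. Thus
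\[
\#\{i:f_n(x_i)\leq-1\}-2\,\#\{i:f_n(x_i')<0\}\leq\max_AS_A+16ne^{-2T},
\]
where $S_A=\sum_i(1_A(x_i)-2\cdot1_A(x_i'))$ and $A$ runs through the sets $\{v<-1/2\}$, $v\in V$. These sets have VC-dimension at most $\dim V\leq C\theta n$ for large $n$. By Sauer's lemma they have at most $\exp(Cn\theta\log(1/\theta))$ traces on the $2n$ points.

Exchange $x_i$ and $x_i'$ with probability $1/2$, independently for each $i$. This preserves $V$ and the law of the points. For fixed $A$, each term of $S_A$ is either a constant $0$ or $-1$, or uniform on $\{1,-2\}$. As $e^{1/4}+e^{-1/2}<2$, the mean of $e^{S_A/4}$ over the exchanges is at most $1$. Jensen's inequality gives $\E\max_AS_A\leq Cn\theta\log(1/\theta)$.
\end{proof}

\subsection{Functions of low norm}

We now show that every pattern of length scale $1/D$ is available at a negligible penalty. Fix a Schwartz function $\rho\geq0$ with $\int\rho=1$, $\rho(0)>0$ and spectrum in $B_1(0)$. Set $\rho_W=W^d\rho(W\,\cdot)$.

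If $|\alpha|\leq T$, then $\alpha!\,\sigma^{2|\alpha|}\leq u^{2|\alpha|}\leq e^{\Lambda|\alpha|}$. So for $T\geq2$ and a polynomial $q=\sum c_\alpha x^\alpha$ of degree at most $T/(4\Lambda)$, formulas \eqref{eq fock} and \eqref{eq lambda} give
\begin{equation}\label{eq polynomial}
\lambda\big\|e^{-|x|^2/(2\sigma^2)}q\big\|_\sigma^2\leq2e^{-3T/4}\sum_\alpha c_\alp^2 .
\end{equation}

\begin{lemma}[Resolution]\label{lemma resolution}
There is $c_0=c_0(d)\in(0,1)$ with the following property. Assume that $T\to\infty$ and $D\to\infty$, and let $W=c_0D$. Given $\eps>0$, for all large $n$ and all measurable $\phi:\R^d\to[-1,1]$ there exists $g\in\H_\sigma$ such that
\[
\sup_X|g-\phi*\rho_W|\leq\eps,\qquad\lambda\|g\|_\sigma^2\leq\eps.
\]
\end{lemma}

\begin{proof}
Let $\psi=\phi*\rho_W$. Choose $u_0\geq1$ such that $192\,d\,\Lambda\leq u^2$ whenever $u\geq u_0$, and put $c_0=\min\{(192\sqrt d)^{-1},(2+2u_0)^{-1}\}$.

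{\bf Case 1: $u\leq u_0$.} For large $n$ we have $\sigma\leq1$, and \eqref{eq D} gives $\sigma W\leq\sqrt T/2$. Fix $\delta\in(0,1)$ such that $\chi=\rho(\delta\,\cdot)/\rho(0)$ is $\eps$-close to $1$ on $X$. The function $g=\chi\psi$ has spectrum in $B_{W+1}(0)$, and $\sigma^2(W+1)^2/2\leq T/4+1$. By \eqref{eq fourier} and \eqref{eq lambda}, $\lambda\|g\|_\sigma^2\leq2e^{1-3T/4}\|\chi\|_{L^2}^2\to0$.

{\bf Case 2: $u>u_0$.} Let $k=\lfloor T/(4\Lambda)\rfloor$. By \eqref{eq D}, $k\geq D/24$ for large $n$. Since $|\psi|\leq1$ and $\psi$ has spectrum in $B_W(0)$, it is entire with $|\psi(z)|\leq e^{W|\operatorname{Im}z|}$. On the polydisc $\{\max_j|z_j|\leq2\}$, the function $G(z)=\psi(z)\exp(\sum_jz_j^2/(2\sigma^2))$ therefore satisfies
\[
\log|G|\leq2\sqrt d\,W+\frac{2dT}{u^2}\leq\frac D{48}\leq\frac k2.
\]
Let $q=\sum c_\alpha x^\alpha$ be its Taylor polynomial of degree $k$ at the origin. Cauchy's estimate for $\zeta\mapsto G(\zeta x)$ gives $|G-q|\leq e^{k/2}2^{-k}\to0$ on $X$. Parseval's identity on the unit torus gives $\sum c_\alpha^2\leq e^k\leq e^{T/4}$. By \eqref{eq polynomial}, $g=e^{-|x|^2/(2\sigma^2)}q$ has the required properties.
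\end{proof}

The first part of the next lemma smooths the labels of separated points and bounds the norm on the Fourier side. The same device is used for Gaussian kernels in \cite{SS} and for two-layer networks in \cite{EW}. In the second part, it is important that the number of points does not depend on the separation constant $\delta$.

\begin{lemma}[Arbitrary labels on a grid]\label{lemma shatter}
Assume that $T\to\infty$, $\liminf D^d/n>0$, and that either $D^d/n\to\infty$ or $u\to\infty$. Let $k=\lfloor\min\{D/(12d),n^{1/d}\}\rfloor$ and fix $\delta,\eps\in(0,1)$. For all large $n$, every $\delta/k$-separated set $\Gamma\subseteq[0,1]$ of $k$ points and every $s:\Gamma^d\to\{-1,1\}$, there exists $g\in\H_\sigma$ such that
\[
\max_{\Gamma^d}|g-s|\leq\eps,\qquad\lambda\|g\|_\sigma^2\leq\eps.
\]
\end{lemma}

\begin{proof}
If $D^d/n\to\infty$, extend $s$ to a $2k/\delta$-Lipschitz function $\phi:\R^d\to[-1,1]$. Then $|\phi*\rho_W-\phi|\leq Ck/(\delta D)\to0$, and Lemma \ref{lemma resolution} applies.

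Now let $u\to\infty$. The absolute values of the coefficients of the $j$-th Lagrange polynomial of $\Gamma$ add up to at most
\[
\frac{2^{k-1}}{(\delta/k)^{k-1}(j-1)!\,(k-j)!}\leq\Big(\frac{4e}\delta\Big)^k.
\]
Let $q=\sum c_\alpha x^\alpha$ be the tensor product interpolant of $s(x)e^{|x|^2/(2\sigma^2)}$ on $\Gamma^d$. Its degree is at most $dk\leq T/(4\Lambda)$ by \eqref{eq D}, and
\[
\sum_\alpha|c_\alpha|\leq k^d(4e/\delta)^{dk}e^{d/(2\sigma^2)}=e^{o(T)},
\]
because $k\leq T/\Lambda=o(T)$ and $\sigma^{-2}=T/u^2=o(T)$. We conclude by \eqref{eq polynomial}.
\end{proof}

\section{Classification with offset}\label{section offset}

All lemmas of this section except Lemma \ref{lemma offset} are proved both with and without offset.

\subsection{Sufficient conditions}

\begin{lemma}\label{lemma sufficient}
If $T\to\infty$, $D\to\infty$ and $D^d/n\to0$, then the SVM is universally consistent.
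\end{lemma}

\begin{proof}
Given $\eps>0$, choose a Lipschitz function $\phi:\R^d\to[-1,1]$ with $\int\eta\phi\,\d\mu\geq\int|\eta|\,\d\mu-\eps$. Since $\phi*\rho_W\to\phi$ uniformly, the competitor from Lemma \ref{lemma resolution} shows that
\[
\limsup\E\,J_n(g_n,b_n)\leq1-\int|\eta|\,\d\mu+3\eps.
\]
Truncation does not increase the hinge loss, so
\[
J_n(g_n,b_n)\geq1-\int\eta\bar f_n\,\d\mu-\Delta_n\geq1-\int|\eta|\,\d\mu+\Ex(f_n)-\Delta_n .
\]
The claim follows from Corollary \ref{corollary uniform}.
\end{proof}

\subsection{Underfitting}

Both counterexamples in this subsection are free of noise, with classes at a positive distance.

\begin{lemma}[Bounded resolution]\label{lemma bounded}
If $D$ is bounded, then the SVM is not universally consistent.
\end{lemma}

\begin{proof}
Let $D\leq D_0\in\N$ and $m=2D_0$. Constants may depend on $D_0$. From $\sqrt T/\sigma\leq D_0$ we get $\sigma\geq1/D_0$ and $u^2\leq D_0^2\sigma^4$. From $T\leq D_0\Lambda$ and \eqref{eq lambda} we then get $\|g_n\|_\sigma\leq\lambda^{-1/2}\leq C\sigma^m$. By the reproducing property, $|\partial_1^mg_n|\leq C\sigma^{-m}\|g_n\|_\sigma\leq C$.

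Place atoms with labels $(-1)^j$ at $z_j=jhe_1$ for $0\leq j\leq m$, and give the positive class mass $3/4$. If $f_n$ classifies all atoms correctly, then
\[
\max_j|f_n(z_j)|\leq\sum_{j=0}^m\binom mj(-1)^jf_n(z_j)\leq h^m\sup|\partial_1^mg_n|\leq Ch^m .
\]
Fix $h\leq1/m$ so small that $Ch^m<1$ and $K_\sigma(z_i,z_j)\geq1/2$ for all $i,j,n$. Then all $a_i$ in \eqref{eq kkt} equal $1$. Let $n_\pm$ be the numbers of positive and negative samples. With probability tending to one, $n_+>2n_-$. With offset, this contradicts $\sum a_iy_i=0$. Without offset, it gives $2\lambda nf_n(z_1)\geq n_+/2-n_->0$, again a contradiction. So some atom is misclassified with probability tending to one.
\end{proof}

\begin{lemma}[A dominant offset]\label{lemma offset}
If $T$ is bounded and $D\to\infty$, then the SVM with offset is not universally consistent.
\end{lemma}

\begin{proof}
Here $\sigma\to0$ and $\lambda\geq c\sigma^d$. Constants may depend on $\sup T$, but not on $n$ or the number $\eps\in(0,1)$ chosen below. Let $y=-1$ with probability $\eps$. Given $y=\pm1$, let $x$ be uniform on $Q_\pm$, where $Q_+=[0,\frac14]^d$ and $Q_-=[\frac34,1]^d$.

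The competitor $(0,1)$ gives $J_n(g_n,b_n)\leq2n_-/n$, hence $\E\|g_n\|_\sigma^2\leq C\eps\sigma^{-d}$. If $n\sigma^d\leq1$, consider also the competitor $(g,1)$ with $g=-2\sum_{y_i=-1}K_\sigma(x_i,\cdot)$. Its loss is zero at negative samples and at most $2n_-e^{-1/(8\sigma^2)}\leq C\lambda n_-$ at positive ones. Moreover $\E\|g\|_\sigma^2\leq4\eps n+C\eps^2n^2\sigma^d\leq C\eps n$. So in all cases
\[
\E\|g_n\|_\sigma^2\leq C\eps\min\{n,\sigma^{-d}\}.
\]
Since $K_\sigma\geq0$, we have $\sum_i|g_n(x_i)|\leq\|g_n\|_\sigma\big(\sum_{i,j}K_\sigma(x_i,x_j)\big)^{1/2}$. The double sum has mean at most $n+Cn^2\sigma^d$. Together with \eqref{eq fourier}, this gives
\[
\E\,\frac1n\sum_i|g_n(x_i)|\leq C\sqrt\eps,\qquad\E\int_{Q_-}g_n^2\,\d x\leq C\eps.
\]
If $b_n\leq1/2$, every positive sample has loss at least $1/2-|g_n(x_i)|$. The bound $J_n(g_n,b_n)\leq2n_-/n$ then implies $\frac12\leq\frac{5n_-}{2n}+\frac1n\sum_i|g_n(x_i)|$. By Markov's inequality, $\P(b_n\leq1/2)\leq C\sqrt\eps$. A new point from $Q_-$ is therefore misclassified with probability at least $1-C\sqrt\eps$, which exceeds $1/2$ for small $\eps$.
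\end{proof}

\subsection{Overfitting}

We begin with the critical case in which $D^d$ is proportional to $n$. With $\theta n$ degrees of freedom, the optimality conditions force the SVM to be negative at about $\sqrt\theta\,n$ sample points. By Corollary \ref{corollary relative}, a negative region of vanishing measure can contain only about $\theta\log(1/\theta)\,n$ of them.

\begin{lemma}[Critical resolution]\label{lemma critical}
If $T\to\infty$, $u$ is bounded and $D^d/n\to\theta\in(0,\infty)$, then the SVM is not universally consistent.
\end{lemma}

\begin{proof}
{\bf Step 1.} Assume first that $\theta\leq\theta_0$ for a small constant $\theta_0=\theta_0(d)$. Let $\mu$ be uniform on $X$ and $\eta\equiv\theta$. With $W=c_0D$, set
\[
Z(z)=\frac1n\sum_iy_i\rho_W(x_i-z),\qquad\psi=1_{\{Z<0\}}*\rho_W .
\]
Then $0\leq\psi\leq1$ and $\frac1n\sum_iy_i\psi(x_i)=-\int Z_-\,\d z$, where $Z_-=\max\{-Z,0\}$.

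The variable $Z(z)$ is an average of $n$ iid terms with mean in $[0,\theta]$. For $z\in[\frac14,\frac34]^d$ and large $n$, their second moment is comparable to $W^d$ and their fourth moment is at most $CW^{3d}$. Hence $\E Z(z)^2\geq c\theta$ and $\E Z(z)^4\leq C\theta^2$, and H\"older's inequality gives $\E|Z(z)|\geq c\sqrt\theta$. Since $\E\int Z\,\d z=\theta$, we find that
\begin{equation}\label{eq fluctuation}
\E\int Z_-\,\d z\geq c\sqrt\theta-\theta/2.
\end{equation}

{\bf Step 2.} By Lemma \ref{lemma resolution}, there are deterministic $\eps_n\to0$ and, for each sample, a function $g$ with $\sup_X|g-\psi|\leq\eps_n$ and $\lambda\|g\|_\sigma^2\leq\eps_n$. Testing \eqref{eq kkt} with $g$ gives
\[
\Big|\frac1n\sum_ia_iy_i\psi(x_i)\Big|\leq2\lambda|\langle g_n,g\rangle_\sigma|+\eps_n\leq2\sqrt{\eps_n}+\eps_n .
\]
Also by \eqref{eq kkt}, $a_iy_i\leq y_i+1_{\{f_n(x_i)\leq-1\}}$. We multiply by $\psi(x_i)\in[0,1]$ and average to obtain
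\[
\frac1n\,\#\{i:f_n(x_i)\leq-1\}\geq\int Z_-\,\d z-2\sqrt{\eps_n}-\eps_n .
\]
Now \eqref{eq fluctuation} and Corollary \ref{corollary relative} show that
\[
2\liminf\E\,\mu(f_n<0)\geq c\sqrt\theta-C\theta\log(1/\theta)>0
\]
if $\theta_0$ is small. As $\Ex(f_n)=\theta\,\mu(f_n<0)$, the SVM is inconsistent.

{\bf Step 3.} For general $\theta$, let $\ell\in(0,1)$. The SVM with parameters $(\sigma,\lambda)$ on $[0,\ell]^d$ is a dilation of the SVM with parameters $(\sigma/\ell,\lambda)$ on $X$. Denote the quantities belonging to the latter by primes. Then $T\leq T'\leq T+d\log(1/\ell)$, so $u'$ is bounded and $u'\geq u/\ell$. With $A=\sup_nu_n$, it follows from $T/u\leq D\leq(1+A)T/u$ that
\[
\frac\ell{1+A}\leq\liminf\frac{D'}D\leq\limsup\frac{D'}D\leq\ell+\sup_{0<t\leq A}\frac t{\log(e+t^2/\ell^2)}.
\]
The right hand side tends to zero with $\ell$. For small $\ell$, a subsequence of $(D')^d/n$ thus has a limit in $(0,\theta_0]$, and Steps 1 and 2 apply.
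\end{proof}

In the remaining cases we construct a bad distribution separately for each $n$, and obtain a single one by Baire's theorem. For $\mu\in\mathcal P(X)$, consider the problem with $\eta\equiv1/2$. Let $e_n(\mu)$ be the probability that {\em every} minimizer of $J_n$ is negative at an independent point $x\sim\mu$. Then $\E\,\Ex(f_n)\geq e_n(\mu)/2$.

\begin{lemma}\label{lemma baire}
Let $\mathcal M\subseteq\mathcal P(X)$ be closed and non-empty, and let $\gamma>0$. Assume that every non-empty relatively open $U\subseteq\mathcal M$ satisfies $\sup_Ue_n>\gamma$ for all large $n$. Then the SVM is not universally consistent.
\end{lemma}

\begin{proof}
Fix $n$ and the labels. We claim that the set of $(x_1,\dots,x_n,x)$ for which some minimizer is non-negative at $x$ is closed. If there is an offset and all labels agree, the minimizers are $g=0$, $y_1b\geq1$, whatever the inputs. In all other cases, the coefficients in \eqref{eq kkt} and the offsets are bounded. Along a convergent sequence of inputs we can then pass to a limit of minimizers, which is again a minimizer. This proves the claim.

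By the portmanteau theorem, $e_n$ is lower semicontinuous. The sets $\bigcup_{n\geq N}\{e_n>\gamma\}$ are therefore open and dense in $\mathcal M$. By Baire's theorem they have a common point $\mu$, and $e_n(\mu)>\gamma$ infinitely often.
\end{proof}

\begin{lemma}\label{lemma spread}
Let $U\subseteq\mathcal P([0,1]^q)$ be open and non-empty. There is $\delta\in(0,1)$ such that for all large $M$ there exists a $\delta M^{-1/q}$-separated set of $M$ points in $[\delta,1-\delta]^q$ with the following property. Its uniform measure lies in $U$, and stays in $U$ if mass is moved by distances at most $\delta$.
\end{lemma}

\begin{proof}
The set $U$ contains a Wasserstein ball around a measure with finitely many atoms, all in the open cube. Replace an atom of mass $p$ by $pM+O(1)$ points of the lattice $\delta M^{-1/q}\Z^q$ in the cube of side $2\delta$ centred at the atom, using $M$ points in total. For small $\delta$, these cubes are disjoint and lie in $[\delta,1-\delta]^q$. The transport cost is $O(\delta+1/M)$.
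\end{proof}

We call the closed set $\mathcal M_\otimes=\{\nu^{\otimes d}:\nu\in\mathcal P([0,1])\}$ the set of product measures. By Lemma \ref{lemma spread} with $q=1$, each non-empty relatively open $U\subseteq\mathcal M_\otimes$ contains, for all large $k$, the uniform measure on a grid $\Gamma^d$. Here $\Gamma$ has $k$ points and is $\delta/k$-separated, with $\delta=\delta(U)$.

Call a grid point {\em corrupted} if it carries exactly one sample and this sample has the label $-1$. If $k\geq2$ and $\theta n\leq k^d\leq n$, each grid point is corrupted with probability
\begin{equation}\label{eq corrupted}
\frac14\,nk^{-d}(1-k^{-d})^{n-1}\geq\frac14\,e^{-2/\theta}.
\end{equation}

\begin{lemma}[Excess resolution]\label{lemma excess}
Under the assumptions of Lemma \ref{lemma shatter}, the SVM is not universally consistent.
\end{lemma}

\begin{proof}
Let $k$ be as in Lemma \ref{lemma shatter}. There is $\theta>0$ such that $\theta n\leq k^d\leq n$ for large $n$. Fix a non-empty relatively open $U\subseteq\mathcal M_\otimes$ and take the grid measure $\mu_n\in U$ described above.

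Let $s(z)$ be a majority label among the samples at $z\in\Gamma^d$. This value minimizes the total hinge loss of these samples over $\R$. By Lemma \ref{lemma shatter}, the average hinge loss of any minimizer of $J_n$ exceeds that of $s$ by at most $2\eps$. Each corrupted point at which the minimizer is non-negative contributes at least $1/n$ to this excess. So there are at most $2\eps n\leq2\eps k^d/\theta$ such points.

Apply this to the minimizer with the largest offset, which exists whenever there is a corrupted point. Since $\eps$ is arbitrary, \eqref{eq corrupted} gives $\liminf e_n(\mu_n)\geq\frac14e^{-2/\theta}$. This bound does not depend on $U$, so Lemma \ref{lemma baire} applies.
\end{proof}

\subsection{Characterization of consistency}

\begin{theorem}[Consistency with offset]\label{theorem offset}
Let $d\geq1$ and let $\sigma_n,\lambda_n>0$ be arbitrary sequences. The Gaussian SVM with offset is universally consistent on $[0,1]^d$ if and only if
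\[
T_n\to\infty,\qquad D_n\to\infty\qquad\text{and}\qquad D_n^d/n\to0.
\]
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{lemma sufficient}. Assume conversely that the SVM is universally consistent. Applied to subsequences, Lemma \ref{lemma bounded} shows that $D\to\infty$, and then Lemma \ref{lemma offset} shows that $T\to\infty$. If $D^d/n\not\to0$, pass to a subsequence along which $D^d/n$ has a limit in $(0,\infty]$ and $u$ has a limit in $[0,\infty]$. If both limits are finite, we contradict Lemma \ref{lemma critical}. Otherwise we contradict Lemma \ref{lemma excess}.
\end{proof}

\begin{example}[Fixed bandwidth]
For constant $\sigma$, the number $D$ is comparable to $T/\log(e+T)$. The SVM is universally consistent if and only if
\[
\lambda_n\to0\qquad\text{and}\qquad\log(1/\lambda_n)=o\big(n^{1/d}\log n\big).
\]
For comparison, it is shown in \cite{BMM} that a Gaussian kernel classifier needs norm at least $\exp(cn^{1/d})$ to fit noisy labels with a fixed margin.
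\end{example}

\begin{example}[Fixed cost]
In software, the SVM is usually parametrized by the cost $(2\lambda n)^{-1}$. If the cost is held constant, the SVM is universally consistent if and only if $n\sigma_n^d\to\infty$ and $\log_+\sigma_n=o(\log n)$. No logarithmic factor is needed in the first condition, and the bandwidth may tend to infinity.
\end{example}

\section{Classification without offset}\label{section no offset}

In this section $f_n=g_n$. Only the case of bounded $T$ and $D\to\infty$ remains to be studied. By Remark \ref{remark subsequence}, we then have $\sigma\to0$, and $D^d/n\to0$ is equivalent to $n\sigma^d\to\infty$.

\subsection{Small bandwidths}

\begin{lemma}\label{lemma small}
If $T$ and $n\sigma^d$ are bounded, then the SVM without offset is not universally consistent.
\end{lemma}

\begin{proof}
We may assume that $n\sigma^d\to\zeta\in[0,\infty)$. We take $\eta\equiv1/2$.

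{\bf Case 1: $\zeta=0$.} Use the grid measures of Lemma \ref{lemma excess} with $k=\lfloor n^{1/d}\rfloor$. Since $\delta/(k\sigma)\to\infty$, the sum $S_z=\sum_{x_i\neq z}K_\sigma(x_i,z)$ has mean $o(1)$, uniformly in $z\in\Gamma^d$. If $z$ is corrupted and $f_n(z)\geq0$, then \eqref{eq kkt} gives $0\leq2\lambda nf_n(z)\leq-1+S_z$. This has probability $o(1)$. We conclude by \eqref{eq corrupted} with $\theta=1/2$ and Lemma \ref{lemma baire}.

{\bf Case 2: $\zeta>0$.} By \eqref{eq lambda}, there is $\eps\in(0,1/4)$ such that $2\lambda n\geq4\eps$ for all $n$. Let $\mu$ be uniform on $X$, let $x\in[\frac14,\frac34]^d$ and fix $R\geq2$. With probability bounded away from zero, $B_{R\sigma}(x)$ contains exactly one sample $x_j$, and this sample satisfies $|x_j-x|\leq\sigma$ and $y_j=-1$. Conditionally on this event,
\[
S=\sum_{i\neq j}e^{-|x_i-x|^2/(8\sigma^2)}
\]
has mean at most $(\zeta+o(1))\int_{|z|>R}e^{-|z|^2/8}\,\d z$. If $R$ was chosen large enough, then $S\leq\eps$ with conditional probability at least $1/2$.

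The number $S$ bounds both $\sum_{i\neq j}K_\sigma(x_i,x)$ and $\sum_{i\neq j}K_\sigma(x_i,x_j)$. Suppose that $S\leq\eps$. Either $a_j=1$, or $f_n(x_j)\leq-1$ and hence $a_j+S\geq2\lambda n$. In both cases $a_j\geq3\eps$, so $2\lambda nf_n(x)\leq-3\eps e^{-1/2}+\eps<0$. Thus $\liminf\E\,\mu(f_n<0)>0$.
\end{proof}

\subsection{Strong regularization}

In the next two lemmas the hinge risk need not converge to its minimum, but the sign of $f_n$ is still correct. The limiting functional in the first one was found by Vert and Vert \cite{VV}, who proved consistency in this scaling for inputs with a density. The second one reduces to the classical analysis of kernel rules \cite[Chapter 10]{DGL}.

\begin{lemma}\label{lemma L2}
If $\sigma\to0$, $n\sigma^d\to\infty$ and $\lambda(2\pi\sigma^2)^{-d/2}\to\kappa\in(0,\infty)$, then the SVM without offset is universally consistent.
\end{lemma}

\begin{proof}
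By the Lebesgue decomposition theorem, there is a Borel set $A\subseteq X$ with $\mu(A)=1$ on which $\d x=\omega\,\d\mu$ for a finite function $\omega\geq0$. For $x\in A$, let $v^*(x)$ maximize $\eta(x)v-\kappa\omega(x)v^2$ over $v\in[-1,1]$, and let $G(x)\geq0$ be the maximum. Note that $G>0$ wherever $\eta\neq0$. Set $v^*=0$ outside of $A$.

Approximate $v^*$ in $L^2(\mu+\d x)$ by a compactly supported Lipschitz function $\phi$ with $|\phi|\leq1$, and let $\psi=\phi*\rho_W$ for a large fixed $W$. By \eqref{eq fourier}, $\lambda\|\psi\|_\sigma^2\to\kappa\|\psi\|_{L^2}^2$. Using these functions as competitors, we get
\[
\limsup\E\,J_n(g_n,0)\leq1-\int G\,\d\mu.
\]
On the other hand, \eqref{eq fourier} gives $\|g_n\|_\sigma^2\geq(2\pi\sigma^2)^{-d/2}\int_A\bar f_n^2\,\d x$. Hence
\begin{align*}
J_n(g_n,0)&\geq1-\int\big(\eta\bar f_n-\kappa\omega\bar f_n^2\big)\,\d\mu-\Delta_n-o(1)\\
&\geq1-\int G\,\d\mu+\int_{\{\eta f_n\leq0\}}G\,\d\mu-\Delta_n-o(1).
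\end{align*}
Corollary \ref{corollary uniform} applies and yields $\E\int_{\{\eta f_n\leq0\}}G\,\d\mu\to0$. The claim follows because $|\eta|\,\d\mu$ is absolutely continuous with respect to $G\,\d\mu$.
\end{proof}

\begin{lemma}\label{lemma parzen}
If $\sigma\to0$, $n\sigma^d\to\infty$ and $\lambda\geq\lambda_0>0$, then the SVM without offset is universally consistent.
\end{lemma}

\begin{proof}
By symmetry and dominated convergence, it suffices to show that $\P(f_n(x)\leq0)\to0$ for $\mu$-almost every $x$ with $\eta(x)>0$.

If $x$ is an atom and $f_n(x)\leq0$, then by \eqref{eq kkt}
\[
0\geq2\lambda f_n(x)\geq\frac1n\sum_{x_i=x}y_i-\frac1n\sum_{x_i\neq x}K_\sigma(x_i,x).
\]
The right hand side converges in probability to $\mu(\{x\})\eta(x)>0$, which settles this case.

Otherwise choose $r>0$ with $\mu(B_{2r}(x))<\lambda_0$. With probability tending to one, \eqref{eq kkt} gives $|f_n|<1$ on $B_r(x)$, so that $a_i=1$ for all samples in this ball. Then
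\begin{equation}\label{eq parzen}
2\lambda f_n(x)\geq\frac1n\sum_iy_iK_\sigma(x_i,x)-e^{-r^2/(2\sigma^2)}.
\end{equation}
By the Lebesgue--Besicovitch theorem, we may assume that $\liminf_{t\to0}t^{-d}\mu(B_t(x))>0$ and that the $\mu$-averages of $\eta$ over $B_t(x)$ converge to $\eta(x)$. The first property gives $p_n:=\int K_\sigma(x,\cdot)\,\d\mu\geq c(x)\sigma^d$.

The function $K_\sigma(x,\cdot)$ is a mixture of indicator functions of the balls $B_t(x)$. The radii $t\geq t_0$ have total weight $e^{-t_0^2/(2\sigma^2)}=o(p_n)$ for each fixed $t_0>0$. So the average in \eqref{eq parzen} has mean $(\eta(x)+o(1))p_n$. Its variance is at most $p_n/n=o(p_n^2)$, and the last term in \eqref{eq parzen} is $o(p_n)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Intermediate regularization}

Between the regimes of the last two lemmas, consistency fails. The reason is that the Gaussian interpolant of a positive constant can be negative. Let $L(t)=\frac34(1-t)_++\frac14(1+t)_+$ be the expected hinge loss for $\eta=1/2$.

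\begin{lemma}\label{lemma four points}
Let $d\geq2$. There are distinct points $z_0,\dots,z_3\in\R^d$ and weights $w_0,\dots,w_3>0$ such that, with $H=(K_1(z_i,z_j))_{i,j}$, the minimizer $v^*\in\R^4$ of the strongly convex function
\[
\Phi(v)=v^\top H^{-1}v+\sum_{j=0}^3w_jL(v_j)
\]
satisfies $v_0^*<0$.
\end{lemma}

\begin{proof}
Let $z_1=he_1$, $z_2=-he_1$ and $z_3=\eps e_2$, where $\tau:=e^{-h^2/2}=3/4$. Let $s=\sum_{j=1}^3c_jK_1(z_j,\cdot)$ take the value $1$ at these three points. For $\eps=0$, we have $c_1=c_2$ and the equations are $c_3+2\tau c_1=1$ and $(1+\tau^4)c_1+\tau c_3=1$. Hence
\[
c_3=\frac{1-2\tau+\tau^4}{(1-\tau^2)^2}<0.
\]
Fix $\eps>0$ so small that still $c_3<0$. Then
\[
s(Re_2)=e^{-R^2/2}\big(\tau(c_1+c_2)+c_3e^{R\eps-\eps^2/2}\big)<0
\]
for large $R$, and we set $z_0=Re_2$.

The vector $v=(s(z_j))_j$ satisfies $H^{-1}v=(0,c_1,c_2,c_3)$. The subdifferential $\partial L(1)=[-\frac12,\frac14]$ contains $0$ in its interior. So $v$ minimizes $\Phi$ if $w_0=0$ and $w_1,w_2,w_3$ are large. By strong convexity the minimizer depends continuously on $w_0$, and we take $w_0>0$ small.
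\end{proof}

\begin{lemma}\label{lemma gap}
Let $d\geq2$. If $\lambda\to0$, $\lambda\sigma^{-d}\to\infty$ and $n\lambda\to\infty$, then the SVM without offset is not universally consistent.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lemma baire} with $\mathcal M=\mathcal P(X)$. Let $w=\sum_jw_j$ and $M=\lceil1/(w\lambda)\rceil$, so that
\[
M\to\infty,\qquad w\lambda M\to1,\qquad M\sigma^d\to0,\qquad M/n\to0.
\]
Given a non-empty open set $U$, take $M$ centres $p$ from Lemma \ref{lemma spread}. Let $\mu_n$ give mass $w_j/(wM)$ to each of the points $p+\sigma z_j$. Then $\mu_n\in U$ for large $n$.

Let $\mathbf H$ be the Gram matrix of these $4M$ points for $K_\sigma$. Its diagonal blocks equal $H$. The separation of the centres divided by $\sigma$ tends to infinity, so the remaining entries have uniformly vanishing row sums. Thus $\mathbf H$ is bounded, and $\mathbf H^{-1}$ differs from the block diagonal matrix with blocks $H^{-1}$ by $o(1)$ in operator norm.

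The values $\hat{\mathbf v}=(\hat v^p)_p\in\R^{4M}$ of $f_n$ at the atoms minimize
\[
F_n(\mathbf v)=w\lambda\,\mathbf v^\top\mathbf H^{-1}\mathbf v+\frac1M\sum_{p,j,y}\frac{wM\,n_{p,j,y}}n\,(1-yv^p_j)_+,
\]
where $n_{p,j,y}$ counts the samples at $p+\sigma z_j$ with label $y$. The coefficient $wMn_{p,j,y}/n$ has mean $\frac34w_j$ for $y=1$ and $\frac14w_j$ for $y=-1$, and variance at most $CM/n$. By the Cauchy--Schwarz inequality there are random $\eps_n$, tending to zero in probability, such that
\[
\Big|F_n(\mathbf v)-\frac1M\sum_p\Phi(v^p)\Big|\leq\eps_n\Big(1+\frac{|\mathbf v|^2}M\Big)\qquad\text{for all }\mathbf v\in\R^{4M}.
\]
From $\lambda\|g_n\|_\sigma^2\leq1$ we get $|\hat{\mathbf v}|^2\leq CM$. Comparison with $(v^*,\dots,v^*)$ and the strong convexity of $\Phi$ now give $\frac1M\sum_p|\hat v^p-v^*|^2\leq C\eps_n$. The proportion of centres with $f_n(p+\sigma z_0)<0$ thus tends to one in probability. So $\liminf e_n(\mu_n)\geq w_0/w$, independently of $U$.
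\end{proof}

\subsection{Characterization of consistency}

\begin{theorem}[Consistency without offset]\label{theorem no offset}
Let $d\geq2$ and let $\sigma_n,\lambda_n>0$ be arbitrary sequences. The Gaussian SVM without offset is universally consistent on $[0,1]^d$ if and only if
\[
D_n\to\infty,\qquad D_n^d/n\to0\qquad\text{and}\qquad\sup_n\,\min\big\{\lambda_n\sigma_n^{-d},\lambda_n^{-1}\big\}<\infty.
\]
\end{theorem}

\begin{proof}
Assume the three conditions. Every subsequence has a further subsequence along which $T\to\infty$ or $T$ is bounded. In the first case, Lemma \ref{lemma sufficient} applies. In the second, $\sigma\to0$, $n\sigma^d\to\infty$ and $\lambda\sigma^{-d}$ is bounded away from zero. By the third condition, along a further subsequence either $\lambda\sigma^{-d}$ has a finite positive limit or $\lambda$ is bounded away from zero. Then Lemma \ref{lemma L2} or Lemma \ref{lemma parzen} applies. Hence $\E\,\Ex(f_n)\to0$ along the whole sequence.

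Conversely, assume universal consistency. Lemma \ref{lemma bounded} gives $D\to\infty$. A subsequence with $\liminf D^d/n>0$ and $T\to\infty$ is excluded by Lemmas \ref{lemma critical} and \ref{lemma excess}, as in the proof of Theorem \ref{theorem offset}. One with $\liminf D^d/n>0$ and bounded $T$ is excluded by Lemma \ref{lemma small}. So $D^d/n\to0$, and in particular $n\sigma^d\to\infty$. If the third condition failed, a subsequence would satisfy $\lambda\to0$ and $\lambda\sigma^{-d}\to\infty$, hence also $n\lambda\to\infty$. This contradicts Lemma \ref{lemma gap}.
\end{proof}

\begin{example}[Power laws]
Let $d\geq2$, $\sigma_n=n^{-\alpha}$ with $0<\alpha<1/d$, and $\lambda_n=n^{-\beta}$ with $\beta\in\R$. With offset, the SVM is universally consistent exactly for $\beta>\alpha d$. Without offset, it is universally consistent exactly for $\beta\leq0$ and for $\beta\geq\alpha d$. In particular, the admissible exponents do not form an interval.
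\end{example}

\begin{remark}
The assumption $d\geq2$ is used only for the configuration in Lemma \ref{lemma four points}. For $d=1$, the conditions of Theorem \ref{theorem no offset} are still sufficient and the first two are still necessary. We do not know whether the third one is necessary on the line.
\end{remark}

\section{Concluding Remarks}

The parameter sequences which make the Gaussian SVM universally consistent are characterized in
\begin{enumerate}
\item Theorem \ref{theorem offset} for the usual SVM with offset, in every dimension, and
\item Theorem \ref{theorem no offset} for the SVM without offset, in every dimension $d\geq2$.
\end{enumerate}
Both theorems concern deterministic parameters in a fixed dimension. Some of the counterexamples come from Baire's theorem and need not have a density, so a narrower class of distributions may admit more sequences. The complexity bounds in Lemmas \ref{lemma dimension} and \ref{lemma resolution} do not involve the loss function, whereas most of the counterexamples use the optimality conditions of the hinge loss. It remains to be seen whether the same thresholds govern classification with the logistic loss and the square loss.

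\end{document}
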